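\documentclass[secnumarabic,aps,superscriptaddress,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\J}{\mathbf{J}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Index Distribution of the Ginibre Ensemble at Finite Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The unstable directions of a random neural network are counted by the index $N_R$, the number of eigenvalues of an $N\times N$ Ginibre matrix outside a disc of radius $R<1$. Allez, Touboul and Wainrib computed the large deviation rate function $\psi_R(p)$ of $N_R/N$, which is cubic near its minimum $p^*_R$. In this Letter, we ask how large a worst-case error on the matrix their law can tolerate. For the real and complex ensembles, we estimate the probability that some perturbation of norm at most $e^{-\gamma N}$ brings $N_R/N$ to $p=p^*_R+\delta$ or beyond. For every $p\in(0,1)$, the rate is still exactly $\psi_R(p)$ when $2\gamma\ge|\psi_R'(p)|$. When $N\to\infty$ and then $\delta\to0$, we prove that the critical precision is $\gamma_c\sim\delta^2/(8R^2)$, and that below it the cubic law is replaced, at leading order, by its tangent of slope $4\gamma$. This smaller rate is attained by modifying a single row of the matrix, so as to collapse a small droplet of eigenvalues straddling the circle $|z|=R$.
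\end{abstract}

\maketitle

The stability of a large disordered network is decided by the spectrum of its couplings, and these couplings are never specified exactly. A standard example is the neural network
\begin{equation}\label{network}
\mathbf{x}(t+1)=S(\sigma\J\,\mathbf{x}(t)),\qquad S(0)=0,\quad S'(0)=1 .
\end{equation}
Its rest state has one unstable direction for each eigenvalue of $\J$ of modulus larger than $R=1/\sigma$. The number $N_R(\J)$ of such eigenvalues is called the index. Throughout, $0<R<1$ and $\J$ is an $N\times N$ Ginibre matrix. Its entries are independent centered Gaussian variables of variance $1/N$ in $\K=\R$ ($\beta=1$) or $\K=\C$ ($\beta=2$).

By the circular law, $N_R/N$ is typically close to $p^*_R=1-R^2$. Starting from the large deviation principles of~\cite{petz,baz}, Allez, Touboul and Wainrib~\cite{atw} showed that another value $p=1-q$ has probability $\exp[-\frac\beta2N^2\psi_R(p)+o(N^2)]$, with the convex rate function
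\begin{equation}\label{psi}
\psi_R(p)=\Big|\frac{R^4}{4}-qR^2+q^2\Big(\frac34-\frac12\ln\frac{q}{R^2}\Big)\Big|,
\qquad \psi_R(p^*_R+\delta)\sim\frac{|\delta|^3}{6R^2}.
\end{equation}
The cubic behavior goes back to the theory of charge fluctuations in plasmas~\cite{jlm}. Later work has described smaller deviations~\cite{lacroix,fenzl}, the counting statistics of the real ensemble~\cite{byun} and the conditioned eigenvalues~\cite{kopelevitch}.

All these results concern the spectrum of $\J$ itself. Since $\J$ is not normal, a nearby matrix can have a very different spectrum~\cite{trefethen}. One would therefore like to strengthen \eqref{psi} into a bound on the probability that \emph{any} matrix close to $\J$ has an atypical index. Small deterministic perturbations preserve the circular law~\cite{taovu}, and independent noise regularizes the spectrum~\cite{sniady}, but here the perturbation may depend on $\J$. The closest result we know is Klartag's inequality for tubes around complex varieties~\cite{klartag}. It implies that a complex Ginibre matrix lies within $e^{-\gamma N}$ of a nilpotent one with probability at least $e^{-2\gamma N^2+o(N^2)}$. For small $\delta<0$, this rules out the strengthening when $\gamma\ll|\delta|^3$. We shall see that the true threshold is of order $\delta^2$, and we shall find its constant.

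Let $\gamma>0$ and $p=p^*_R+\delta\in(0,1)$, with $\delta\ne0$. For $\delta>0$ we set
\begin{equation}\label{def}
\P_\gamma(p,N)=\P\big[\,N_R(\J+E)\ge pN\ \text{ for some }E\in\K^{N\times N}\text{ with }\|E\|\le e^{-\gamma N}\big],
\end{equation}
where $\|\cdot\|$ is the operator norm. For $\delta<0$ we require $N_R(\J+E)\le pN$ instead. Let $\psi^-_\gamma(p)\le\psi^+_\gamma(p)$ be the lower and upper limits of $-\frac{2}{\beta N^2}\ln\P_\gamma(p,N)$ as $N\to\infty$. Both are nondecreasing in $\gamma$. We compare them with
\begin{equation}\label{Psi}
\Psi_s(p)=\min_{p'\in[0,1]}\big[\psi_R(p')+s|p-p'|\big],
\end{equation}
which equals $\psi_R$ as long as $|\psi_R'|\le s$ and follows a tangent afterwards. We prove the following for $\beta=1,2$.

\medskip
\noindent(A) \emph{For all $p\in(0,1)\setminus\{p^*_R\}$ and all $\gamma>0$,}
\begin{equation}\label{A}
\Psi_{2\gamma}(p)\le\psi^-_\gamma(p)\le\psi^+_\gamma(p)\le\psi_R(p).
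\end{equation}
\emph{The constant $2$ cannot be replaced by a larger one valid for all $R$, $p$ and $\gamma$.}

\medskip
\noindent(B) \emph{For every $a\in(0,4)$ there is $\delta_0(a,R)>0$ such that, for $0<|\delta|\le\delta_0$ and all $\gamma>0$,}
\begin{equation}\label{B}
\Psi_{a\gamma}(p)\le\psi^-_\gamma(p)\le\psi^+_\gamma(p)\le\Psi_{4\gamma}(p)+2\gamma|\delta|^{5/4}.
\end{equation}
\emph{Both statements remain true if $E$ must vanish outside its first row.}
\medskip

By (A), the law \eqref{psi} survives unchanged once $2\gamma\ge|\psi_R'(p)|$. Let $\gamma_c(p)$ be the infimum of the $\gamma$ for which $\psi_\gamma^-(p)=\psi_R(p)$. Since $|\psi_R'(p)|\sim\delta^2/(2R^2)$, statement (B) gives, for $\gamma=g\delta^2/R^2$ with $g>0$ fixed and $\delta\to0$,
\begin{equation}\label{scaling}
\psi^\pm_\gamma(p^*_R+\delta)\sim\frac{|\delta|^3}{R^2}\times
\begin{cases}
4g-\frac13(8g)^{3/2}, & g\le1/8,\\[2pt]
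\frac16, & g\ge1/8 .
\end{cases}
\end{equation}
The first expression is smaller than $1/6$ for $g<1/8$. For $g>1/8$ and small $\delta$, (A) and (B) give the exact equality $\psi^\pm_\gamma=\psi_R$. Hence
\begin{equation}\label{gc}
\gamma_c(p^*_R+\delta)\sim\frac{\delta^2}{8R^2}\qquad(\delta\to0).
\end{equation}

The slope $4\gamma$ has a simple interpretation. Placing $kN$ eigenvalues at will imposes $kN$ linear conditions on one row, and meeting them to accuracy $e^{-\gamma N}$ adds $2\gamma k$ to the rate. A small disc of eigenvalues can be collapsed onto its center in this way. If the center lies on the circle $|z|=R$, half of these eigenvalues change sides, so each costs $4\gamma$. The main difficulty is to show that no other arrangement does better. The problem is not convex, so the reduction to rotation invariant measures used in~\cite{atw} is not available.

We now turn to the proofs. We first bound $\psi^\pm_\gamma$ by a functional of two measures, in \eqref{upper} and \eqref{lower} below, and then estimate its minimum. For a measure $\mu$ on $\C$, write
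\[
U_\mu(z)=\int\ln|z-z'|\,\mu(dz'),\qquad \Sigma[\mu]=\int U_\mu\,d\mu,\qquad
\I[\mu]=\int|z|^2d\mu-\Sigma[\mu]-\frac34 .
\]
Let $\mu_0$ be the circular law and $\Gamma=\{|z|=R\}$. Let $A$ be the closed side of $\Gamma$ which has to gain eigenvalues, that is $\{|z|\ge R\}$ if $\delta>0$ and $\{|z|\le R\}$ if $\delta<0$. Put $B=\C\setminus A$. We call a probability measure \emph{regular} if it has a finite second moment and $U_\mu-\ln^+|z|$ is continuous and vanishes at infinity. In the real case, the measures in all volume and probability estimates are symmetric under complex conjugation.

Let $K_N(U)$ be the set of polynomials $Q\in\K[z]$ of degree less than $N$ with $|Q|\le e^{NU}$ on $\C$. Volumes refer to Lebesgue measure on the coefficients. For regular $\mu$ and constant $c$,
\begin{equation}\label{BB}
\frac{2}{\beta N^2}\ln\vol K_N(U_\mu+c)\to\Sigma[\mu]+2c,\qquad
\frac1N\ln\max_{Q\in K_N(U_\mu)}|Q(z)|\to U_\mu(z).
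\end{equation}
For $\K=\C$, the first limit is Theorem A of Berman and Boucksom~\cite{bb} on the Riemann sphere, with reference weight $\ln^+|z|$. The second is Siciak's description of the weighted extremal function~\cite{saff}. The real case follows, because the real and complex sets satisfy $K^\C\subset K^\R+iK^\R\subset2K^\C$. We also use the Rogers--Shephard inequalities~\cite{rogers} for symmetric convex bodies of $\R^n$,
\begin{equation}\label{RS}
\vol K\,\vol K'\le\vol(K+K')\,\vol(K\cap K')\le4^n\vol K\,\vol K' .
\end{equation}

The largest subharmonic minorant of a function $\varphi$ will be called its \emph{envelope}. We need the following classical facts~\cite{saff,ks,gs}. If $\varphi-b\ln^+|z|$ is continuous on the sphere for some $b>0$, the envelope is continuous, and it is harmonic off the set where it touches $\varphi$. If $\varphi$ is a difference of continuous potentials, the Laplacian of the envelope is at most $(\Delta\varphi)^+$. Wherever the obstacle $\varphi$ is smooth, the envelope is $C^{1,1}$ and its Laplacian is $\Delta\varphi$ restricted to the contact set.

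Consider a pair $(\nu,\mu)$ of regular measures with $U_\mu\le U_\nu$. Below, $\mu$ will describe the spectrum of $\J+E$, and $\nu$ that of $\J$ after adding a little noise. The envelope of $\min(U_\nu,U_\mu+\gamma)$ lies between $U_\mu$ and $U_\nu$, and is the potential of a regular measure $\xi$. We define
\begin{equation}\label{F}
\F[\nu,\mu]=\I[\nu]+\Sigma[\xi]-\Sigma[\mu].
\end{equation}
Since $\ln|Q|$ is subharmonic, $K_N(U_\mu)\cap K_N(U_\nu-\gamma)=K_N(U_\xi-\gamma)$. Thus \eqref{BB} and \eqref{RS} give
\begin{equation}\label{sum}
\frac{2}{\beta N^2}\ln\vol\big[K_N(U_\mu)+K_N(U_\nu-\gamma)\big]\to\int|z|^2d\nu-\frac34-\F[\nu,\mu].
\end{equation}
In particular, raising $U_\mu$ cannot increase $\F$. Note also that dilating both measures by a factor $s$ changes $\F$ by $(s^2-1)\int|z|^2d\nu-\ln s$.

To convert volumes into probabilities, we use the characteristic polynomial as a coordinate. Householder reduction conjugates $\J$, by an orthogonal or unitary matrix fixing $e_1$, to an upper Hessenberg matrix $H$ with independent entries (see e.g.~\cite{kv}). The $H_{ij}$ with $i\le j$ are Gaussian of variance $1/N$, and $h_i=H_{i+1,i}$ is the norm of a vector of $N-i$ such variables. Let $y$ be the first row of $H$, and let $H_0$ be $H$ with this row set to zero. Put
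\[
\chi_\J(z)=\det(z-\J)=z^N+\sum_{j=1}^Nc_jz^{N-j},\qquad
\Pi_j=h_1\cdots h_{j-1},\qquad v_j=\Pi_N^{-1}e_N^TH_0^{N-j}.
\]
We have $e_N^TH^n=e_N^TH_0^n$ for $n<N$, and $e_N^TH^N=e_N^TH_0^N+\Pi_Ny$. The Cayley--Hamilton theorem therefore gives Ackermann's formula~\cite{ackermann},
\begin{equation}\label{ack}
y=-v_0-\sum_{j=1}^Nc_jv_j .
\end{equation}
For $j\ge1$, the first nonzero coordinate of $v_j$ is the $j$th, and it equals $1/\Pi_j$. Hence $dy=\prod_ih_i^{-\beta(N-i)}dc$. The density of $h_i$ is proportional to $h_i^{\beta(N-i)-1}e^{-\beta Nh_i^2/2}$. Evaluating the constants by Stirling's formula, we find that the law of $H$ is
\begin{equation}\label{law}
e^{\frac{3\beta}{8}N^2+O(N\ln N)}\,
\exp\Big[-\frac{\beta N}{2}\Big(|y|^2+\sum_ih_i^2\Big)\Big]\,dc\ \prod_i\frac{dh_i}{h_i}\ d\mathbb{G},
\end{equation}
where $\mathbb G$ is the Gaussian law of the entries $H_{ij}$ with $2\le i\le j$.

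We can now bound $\P_\gamma$ from above. \emph{We claim that}
\begin{equation}\label{upper}
\psi^-_\gamma(p)\ge\inf\F[\nu,\mu],
\end{equation}
\emph{where the infimum is over regular pairs with $U_\mu\le U_\nu$ and $\mu(A)\ge\mu_0(A)+|\delta|$, such that $\nu$ has a smooth density.}

Let $t=e^{1/\sqrt N}$ and $\tilde H_{ij}=t^{i-j}H_{ij}$. This matrix is conjugate to $\J$ by a matrix of condition number at most $e^{\sqrt N}$. Its Frobenius norm satisfies
\[
|y|^2+\sum_ih_i^2\ge t^{-2}\|\tilde H\|_F^2-\sum_{2\le i\le j}t^{-2(j-i+1)}|H_{ij}|^2 .
\]
Insert this in \eqref{law}. Integration against $\mathbb G$ gives $\prod(1-t^{-2(j-i+1)})^{-\beta/2}=e^{O(N^{3/2})}$. Outside an event of probability $e^{-cN^3}$, all the $h_i$ lie in $[e^{-N^3},N]$, and their integration gives $e^{O(N\ln N)}$. For fixed $M$ and any Borel set $\mathcal S$ of monic polynomials, we obtain
\begin{equation}\label{tail}
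\P\big[\chi_\J\in\mathcal S,\ \|\tilde H\|_F^2\ge MN\big]\le
e^{-\frac\beta2N^2(M-\frac34)+o(N^2)}\vol\mathcal S+e^{-cN^3}.
\end{equation}

Following the regularization idea of~\cite{sniady}, let $Z$ have independent standard complex Gaussian entries. Let $\nu_\J$ be the empirical eigenvalue measure of $\tilde H+Z/N$, averaged over $Z$. Schur's inequality gives
\begin{equation}\label{schur}
N\int|z|^2d\nu_\J\le\|\tilde H\|_F^2+1 .
\end{equation}
Let $s_i$ be the singular values of $z-\tilde H$. By unitary invariance of $Z$, we may replace $z-\tilde H$ by $\mathrm{diag}(s_i)$ when computing $U_{\nu_\J}(z)$. Setting the off-diagonal entries of $Z$ to zero can only decrease the mean of $\ln|\det|$, by subharmonicity in each entry. Hence $NU_{\nu_\J}(z)\ge\sum_i\ln\max(s_i,\frac1{2N})$. For every complex $E$ with $\|E\|\le N^{-2}e^{-\sqrt N}$, it follows that
\begin{equation}\label{pot}
|\chi_{\J+E}(z)|\le\prod_i(s_i+N^{-2})\le e^{2+NU_{\nu_\J}(z)}.
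\end{equation}
If $\|E\|\le e^{-\gamma N}$, the Schwarz lemma applied to $\zeta\mapsto\chi_{\J+\zeta E}(z)$ yields, uniformly in $z$,
\begin{equation}\label{schwarz}
|\chi_{\J+E}(z)-\chi_\J(z)|\le e^{N(U_{\nu_\J}(z)-\gamma)+o(N)}.
\end{equation}

We may assume $\|\J\|_F^2\le LN$, since the rate of the complementary event tends to infinity with $L$. Then $\nu_\J$ and the empirical eigenvalue measure $\mu_{\J+E}$ lie in the weakly compact set of probability measures with second moment at most $2L$. By \eqref{pot}, on the event \eqref{def} the pair $(\nu_\J,\mu_{\J+E})$ lies for large $N$ in any given neighborhood of the compact set of pairs with $U_\mu\le U_\nu$ and $\mu(A)\ge\mu_0(A)+|\delta|$.

Fix a pair $(\nu,\mu)$ in this set and $\varepsilon>0$. Convolve both measures with a smooth radial kernel supported in $|z|\le\varepsilon$. This raises the potentials and gives a regular pair $(\nu',\mu')$ with $U_{\mu'}\le U_{\nu'}$. The kernel $\ln|z-z'|-\frac12\ln[(1+|z|^2)(1+|z'|^2)]$ is upper semicontinuous on the sphere. So if $(\nu_\J,\mu_{\J+E})$ is close enough to $(\nu,\mu)$, then
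\[
U_{\nu_\J}\le U_{\nu'}+\varepsilon,\qquad U_{\mu_{\J+E}}\le U_{\mu'}+\varepsilon,\qquad
\int|z|^2d\nu_\J\ge\int|z|^2d\nu-\varepsilon .
\]
Two monic polynomials bounded by $e^{N(U_{\mu'}+\varepsilon)}$ differ by an element of $2e^{\varepsilon N}K_N(U_{\mu'})$. Together with \eqref{schwarz}, this places $\chi_\J$ in a deterministic translate of $2e^{2\varepsilon N}[K_N(U_{\mu'})+K_N(U_{\nu'}-\gamma)]$. By \eqref{sum}, \eqref{tail} and \eqref{schur}, the rate of this event is at least $\F[\nu',\mu']-O(\varepsilon)$. A dilation by $1+O(\varepsilon)$ restores the condition on the mass of $A$, and changes $\F$ by $O(L\varepsilon)$. We take a finite cover, let $\varepsilon\to0$ and then let $L\to\infty$. This proves \eqref{upper}.

We next bound $\P_\gamma$ from below. \emph{Let $\nu,\mu$ be regular, with $\nu$ rotation invariant and compactly supported. Suppose that $\ln|z|\le U_\mu\le U_\nu$ and $\mu(A)>\mu_0(A)+|\delta|$. We claim that}
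\begin{equation}\label{lower}
\psi^+_\gamma(p)\le\F[\nu,\mu],
\end{equation}
\emph{even when only the first row may be perturbed.} After an arbitrarily small dilation, we may assume that the strict inequality holds for the interior of $A$.

We begin by choosing $H_0$ so that \eqref{ack} is well conditioned. Let $r(s)$, $0\le s\le1$, be the nonincreasing rearrangement of $|z|$ under $\nu$, and let $n=\lceil N^{1/3}\rceil$. Put $a_i=2r(0)+2$ for $0\le i\le n$, and $a_i=r(i/N)+1/N$ for $i>n$. We require $a_i\le h_i\le(1+1/N)a_i$ and, for $2\le i\le j$,
\begin{equation}\label{box}
|H_{ij}|\le1,\qquad |H_{ij}|\le N^{-3}\ \text{ if }j-i<N^{3/4},\qquad |H_{ij}|\le2^{-n}\ \text{ if }i\le n .
\end{equation}
These conditions have mass $e^{-o(N^2)}$ for $\prod(dh_i/h_i)\,d\mathbb G$, and they give $\sum h_i^2=N\int|z|^2d\nu+o(N)$. They also imply
\begin{equation}\label{cond}
|v_0|=O(1),\qquad |v_j|\le\Lambda/\Pi_j\quad(j\ge1),\qquad\text{with }\ \Lambda=e^{O(N^{1/4}\ln N)}.
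\end{equation}

To see this, expand $e_N^TH_0^{N-j}$ over paths of indices starting from $N$. A step is either a descent $i\to i-1$ or a jump $i\to i'\ge i$. Call a jump long if $i'-i\ge N^{3/4}$. Divide the weight of the $l$th step by $a_{N-l}\ge1/N$. The index after that step is at least $N-l$, and the $a_i$ are nonincreasing. So the descent and the short jumps together have absolute weight at most $1+2/N$, and the long jumps at most $N^2$. A path contains at most $N^{1/4}$ long jumps. The total weight is therefore at most $\Lambda=e^2\sum_{l\le N^{1/4}}N^{3l}$, which proves the bound for $j\ge1$.

For $j=0$, the paths without long jumps contribute at most $e^2$. Any other path ends at an index at least $N^{3/4}$. If it visits an index $i\le n$, it must jump from such an index, which improves our bound by a factor $N^32^{-n}$. If it does not, our bound improves by a factor $1/2$ at each of its last $n$ steps. Thus $|v_0|\le a_0(e^2+2N^32^{-n}\Lambda)=O(1)$, and \eqref{cond} is proved.

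We now choose the characteristic polynomial. Let $K=e^{-\sqrt N}K_N(U_\mu)$ and $K'=e^{-\sqrt N}K_N(U_\nu-\gamma)$. Take $Q$ uniformly distributed in $K$ and put $P=z^N+Q$, so that $|P|\le2e^{NU_\mu}$. A real linear form with maximum $b$ on a symmetric convex body of dimension $\beta N$ has density at most $\beta N/(2b)$. Applying this to the real or imaginary part of $Q(z)$, we get
\[
\langle\ln|P(z)|\rangle\ge\ln\max_{Q\in K}|Q(z)|-O(\ln N).
\]
By \eqref{BB}, $N^{-1}\ln|P|$ converges to $U_\mu$ in $L^1_{\rm loc}$, in mean. As in~\cite{sz}, the distribution of the zeros of $P$ then converges to $\mu$ in probability. The set $\mathcal S$ of polynomials in $z^N+K$ whose index satisfies the inequality in \eqref{def} therefore has volume at least $\frac12\vol K$ for large $N$. By Fubini's theorem,
\[
\vol(\mathcal S+K')\ge\frac{\vol\mathcal S\ \vol K'}{\vol(2K\cap2K')}
=\exp\Big[\frac\beta2N^2\Big(\int|z|^2d\nu-\frac34-\F[\nu,\mu]\Big)+o(N^2)\Big].
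\]

For a polynomial in $K_N(U_\nu)$, Cauchy's estimate on the circle of radius $r(j/N)$ bounds the coefficient of $z^{N-j}$ by $\exp(N\int_0^{j/N}\ln r)\le r(0)\Pi_j$. Suppose that $\chi_\J\in\mathcal S+K'$. Then \eqref{ack} and \eqref{cond} show that $|y|=O(1)$. They also show that a change of $y$ of norm at most $r(0)N\Lambda e^{-\sqrt N-\gamma N}\le e^{-\gamma N}$ brings the characteristic polynomial into $\mathcal S$. Since the Householder reduction fixes $e_1$, this changes only the first row of $\J$. Integrating \eqref{law} over these choices of $H_0$ and $c$ proves \eqref{lower}.

It remains to estimate $\F$. We start from the minimizers found in~\cite{atw}. For $x>0$, let $G\subset B$ be the annulus adjacent to $\Gamma$ with $\mu_0(G)=x$. Let $\mu_x$ be obtained from $\mu_0$ by moving the mass of $G$ uniformly onto $\Gamma$. Then $\I[\mu_x]=\psi_R(p_x)$, where $p_x=1-q_x=p^*_R+x\operatorname{sgn}\delta$. Define a continuous function $f$ by
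\begin{equation}\label{f}
f=0\ \text{ on }B\setminus G,\qquad f=|z|^2-q_x-q_x\ln\frac{|z|^2}{q_x}\ \text{ on }G,\qquad f=\lambda:=|\psi_R'(p_x)|\ \text{ on }A .
\end{equation}
We have $0\le f\le\lambda=O(x^2)$, and $f$ differs from $2(U_{\mu_0}-U_{\mu_x})$ by a constant. Taking $\nu=\mu=\mu_x$ in \eqref{lower} and letting $x\downarrow|\delta|$ gives the last inequality in \eqref{A}.

For $\delta<0$, we may also run the construction above with $\nu=\mu_0$ and $\mathcal S=\{z^N\}$, using $\vol(\mathcal S+K')=\vol K'$. It gives $\psi_\gamma^+(p)\le2\gamma$. Now $\Psi_{a\gamma}(p)\sim a\gamma|\delta|$ as $\gamma\to0$, and $|\delta|$ is close to $1$ when $R$ and $p$ are small. So the constant $2$ in (A) cannot be increased.

Let us now construct the droplet. Let $\delta$ be small and $0<x\le|\delta|$. Put $\nu=\mu_x$ and
\[
k=2(|\delta|-x)+|\delta|^{5/4}.
\]
Let $z_0>0$ be the point of $A$ at distance $k$ from $\Gamma$. Let $\mathcal D$ be the disc of center $z_0$ and radius $\sqrt k$, and let $\omega$ be the uniform measure of mass $k$ on $|z-z_0|=k/2$. We define $\mu$ by partial balayage~\cite{gs}:
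\[
U_\mu=U_\omega+W,\qquad W=\text{envelope of }U_\nu-U_\omega .
\]
Thus $U_\mu\le U_\nu$, and $\mu-\omega$ is a part of $\nu$ carried by $\{U_\mu=U_\nu\}$.

We compare $W$ with the potential $W_0$ of $\mu_0$ restricted to the complement of $\mathcal D$. The function $\Phi=U_{\mu_0}-U_\omega-W_0$ is radial about $z_0$ and vanishes outside $\mathcal D$. Inside $\mathcal D$, direct integration gives
\[
(\sqrt k-|z-z_0|)^2\le\Phi(z)\le k\ln(2/\sqrt k).
\]
Fix $R<R_1<R_2<1$, and a smooth cutoff $\kappa$ equal to $1$ for $|z|\le R_1$ and to $0$ for $|z|\ge R_2$. For small $\delta$ we have $|U_\nu-U_{\mu_0}|\le\lambda\kappa/2$, and $W_0-\lambda\kappa/2$ is subharmonic. Hence $W\ge W_0-\lambda\kappa/2$. It follows that $U_\mu=U_{\mu_0}$ for $|z|\ge R_2$, that $\mu$ is regular, and that $U_\mu\ge\ln|z|$ everywhere.

The maximum principle gives $W\le W_0+\lambda/2$ in $\mathcal D$. So $U_\nu-U_\mu\ge\Phi-\lambda>0$ on the disc $|z-z_0|<\sqrt k-\sqrt\lambda$. The part of this disc in $B$ has $\nu$-mass $k/2-O(|\delta|^{3/2})$ and no $\mu$-mass. Therefore
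\[
\mu(A)\ge\mu_0(A)+x+\frac k2-O(|\delta|^{3/2})>\mu_0(A)+|\delta| ,
\]
and \eqref{lower} applies. Since $0\le U_\xi-U_\mu\le\min(\gamma,U_\nu-U_\mu)$ and $\Sigma[\xi-\mu]\le0$,
\[
\Sigma[\xi]-\Sigma[\mu]=2\int(U_\xi-U_\mu)\,d\mu+\Sigma[\xi-\mu]\le2\gamma k .
\]
Thus $\psi^+_\gamma(p)\le\psi_R(p_x)+2\gamma k$. Optimizing over $x$ gives the last inequality in \eqref{B}.

We come to the converse, for which we must bound $\F$ from below for an arbitrary pair in \eqref{upper}. We first simplify the pair. Replace $U_\mu$ by the largest subharmonic function which lies below $U_\nu$ and does not exceed $U_\mu$ on $\Gamma$. The new function lies between $U_\mu$ and $U_\nu$. It is continuous on $\Gamma$, because on each side it lies below the harmonic extension of $U_\mu|_\Gamma$ (plus $\ln(|z|/R)$ outside). This replacement does not increase $\F$, by \eqref{sum}. It does not decrease $\mu(A)$ either. Indeed, the circular mean of the change in potential is nonnegative and vanishes at radius $R$, and its one-sided derivatives there give the changes in mass.

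After this replacement, $U_\xi$ is the largest subharmonic function below $U_\nu$ which does not exceed $U_\mu+\gamma$ \emph{on $\Gamma$}, since any such function lies below $U_\mu+\gamma$ everywhere. Put
\[
w=U_\nu-U_\xi\ge0,\qquad \theta=(U_\xi-U_\mu)/\gamma\in[0,1].
\]
Away from $\Gamma\cap\{\theta=1\}$, the function $U_\xi$ solves the obstacle problem with smooth obstacle $U_\nu$. The same holds for $U_\mu$ away from $\Gamma$. Consequently
\[
\nu-\xi=\alpha-\omega,\qquad \alpha=1_{\{w>0\}}\,\nu ,
\]
where $\omega$ now denotes a positive measure on $\Gamma\cap\{\theta=1\}$, with the same mass $k$ as $\alpha$. Off $\Gamma$ we have $\mu=1_{\{w=\theta=0\}}\nu\le\xi$. If we set $m=\mu+\alpha-\omega$, then
\begin{equation}\label{structure}
\text{off }\Gamma:\qquad \Delta\theta\ge0,\qquad m\ge\alpha,\qquad m=\alpha\ \text{ on }\{w>0\}.
\end{equation}

Integrating circular means gives $\int|z|^2d(\xi-\mu)=\frac{2\gamma}\pi\int\theta\,dz$. We also have $\Sigma[\xi]-\Sigma[\mu]=\gamma\int\theta\,d(\xi+\mu)$ and $\Sigma[\nu]-\Sigma[m]=\gamma\int\theta\,d(\nu+m)$. Hence
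\begin{equation}\label{split}
\F=\I[m]+\frac{2\gamma}{\pi}\int\theta\,dz+2\gamma\int(1-\theta)\,d\alpha,\qquad\quad \F\ge\I[\nu]+\gamma k .
\end{equation}
Let $\rho=m-\mu_x$ and $D=-\Sigma[\rho]\ge0$. The function $|z|^2-1-2U_{\mu_0}$ is nonnegative and vanishes on the unit disc, so
\[
\I[m]\ge-\Sigma[m-\mu_0]=\psi_R(p_x)+D+\int f\,d\rho .
\]
Put $\tau=1-f/\lambda$ on $B\cup\Gamma$. It vanishes on $\Gamma$ and equals $1$ beyond $G$. We have $\int f\,d\mu\ge\lambda\mu(A)$, $\int f\,d\mu_x=\lambda\mu_x(A)$ and $\int f\,d(\alpha-\omega)=-\lambda\int_B\tau\,d\alpha$. Therefore
\begin{equation}\label{master}
\F\ge\psi_R(p_x)+\lambda(|\delta|-x)+\Big[D+2\gamma T-\lambda\int_B\tau\,d\alpha\Big],
\qquad T=\int\theta\,d\mu_0+\int(1-\theta)\,d\alpha .
\end{equation}
Choose the largest $x\le|\delta|$ for which $\lambda\le a\gamma$. The first two terms in \eqref{master} then add up to $\Psi_{a\gamma}(p)$. So it suffices to show that the bracket is nonnegative, for $a=2$ in general and for any $a<4$ when $\delta$ is small. We shall use the energy inequality
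\begin{equation}\label{CS}
\int\varphi\,d\rho\le\sqrt{D\,\En[\varphi]},\qquad \En[\varphi]=\frac1{2\pi}\int|\nabla\varphi|^2dz ,
\end{equation}
valid for functions $\varphi$ of finite energy that are continuous on the sphere.

Consider first $a=2$. Let $\varphi=(\theta+\tau-1)^+$ on $B$, and $\varphi=0$ on $A$. Then $\varphi\le\theta$, and $\tau\le1-\theta+\varphi$ on $B$. In $B$ we have $\Delta\theta\ge0$ and $\Delta\tau=-\frac{4\pi}{\lambda}1_G\,\mu_0$. Since $\varphi$ vanishes on $\Gamma$, integration by parts, \eqref{structure} and \eqref{CS} give
\begin{equation}\label{test}
\En[\varphi]\le\frac2\lambda\int_G\varphi\,d\mu_0,\qquad\quad
\int\varphi\,d\alpha\le\int\varphi\,dm\le\sqrt{D\,\En[\varphi]}+\int_{G^c}\varphi\,d\mu_0 .
\end{equation}
Using $\lambda\sqrt{D\En}\le D+\lambda^2\En/4$, we get $\lambda\int\varphi\,d\alpha\le D+\lambda\int\theta\,d\mu_0$. Hence $\lambda\int_B\tau\,d\alpha\le D+\lambda T$. As $\lambda\le2\gamma$, this completes the proof of (A).

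To gain the factor two in (B), we show that $\alpha$ cannot be much heavier in $B$ than in $A$ unless $D$ pays for the difference. The argument is a quantitative form of the reflection method for quadrature domains~\cite{gs}. A hat will denote the image of a function, measure or set under the reflection $z\mapsto R^2/\bar z$, which preserves $\En$. We extend $\tau$ to the whole plane by $\hat\tau=\tau$. We may assume $\F\le\Psi_{a\gamma}(p)\le\min(1,4\gamma|\delta|)$. Then \eqref{split} shows that $k\le4|\delta|$ and that the second moment of $\nu$ is bounded. The mean of $w$ on $\Gamma$ is thus
\begin{equation}\label{small}
\int\ln^+\frac{|z|}{R}\,d\alpha\le\frac1R\Big(k\int|z|^2d\nu\Big)^{1/2}=O(|\delta|^{1/2}).
\end{equation}

Fix a small $\eta>0$. Choose an annulus $\mathcal C\subset B$ adjacent to $\Gamma$, so thin that $\mathcal C$ and $\hat{\mathcal C}$ lie in the unit disc and $(1+\eta)\hat\mu_0\ge(1+\eta/2)\mu_0$ on $\mathcal C$. Choose a smooth function $b\ge0$ on $B$, with $\Delta b\le\eta$, which vanishes near $\Gamma$ and is a positive constant on $B\setminus\mathcal C$. These choices depend only on $\eta$ and $R$. For small $\delta$, the function $b$ vanishes on $G$. Moreover $\hat w\le b$ on $B\setminus\mathcal C$, by \eqref{small} and Poisson's formula, since $\hat w$ is nonnegative, bounded and subharmonic in $B$.

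Let $u_0$ be the Green potential in $B$ of $\alpha-(1+\eta)\hat\alpha$, normalized so that $-\Delta u_0/2\pi$ is this measure. The Green potential of $\alpha-\hat\alpha$ is $\hat w-w$, so $u_0\le\hat w$. Put $u=(u_0-b)^+$ on $B$, and $u=0$ on $A$. The set $\{u>0\}$ lies in $\mathcal C\cap\{\hat w>0\}$, where $\hat\alpha=\hat m$ by \eqref{structure}. On this set,
\[
-\frac{\Delta(u_0-b)}{2\pi}\le m-(1+\eta)\hat m+\frac\eta2\mu_0\le\rho-(1+\eta)\hat\rho-1_G\,\mu_0 .
\]
Multiply by $u$ and integrate. Since $u$ and $\hat u$ live on opposite sides of $\Gamma$, \eqref{CS} gives
\[
\En[u]+\int_Gu\,d\mu_0\le\int\big(u-(1+\eta)\hat u\big)\,d\rho\le2\sqrt{c_\eta D\,\En[u]},
\qquad c_\eta=\frac{1+(1+\eta)^2}{4}.
\]
Thus $\int_Gu_0\,d\mu_0\le c_\eta D$. The Green potential of $1_G\,\mu_0$ is $\lambda\tau/2$. By symmetry of the Green function, the last inequality reads
\[
\frac\lambda2\int_B\tau\,d\alpha-(1+\eta)\frac\lambda2\int_A\tau\,d\alpha\le c_\eta D ,
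\]
and it implies
\begin{equation}\label{odd}
\lambda\int_B\tau\,d\alpha\le c_\eta D+\lambda'\int_\C\tau\,d\alpha,\qquad \lambda'=(1+\eta)\frac\lambda2 .
\end{equation}

About half of $D$ remains to control the last integral. This time take $\varphi=(\theta+\tau-1)^+$ on both sides of $\Gamma$, so that $\varphi\le\theta\tau$. The second inequality of \eqref{test} still holds, and the first acquires the additional term $\frac2\lambda\int_{\hat G}\varphi\,d\hat\mu_0$. On $\hat G$ we have $\hat\mu_0=(1+O(\delta))\mu_0$. We use $\lambda'\sqrt{D\En}\le(1-c_\eta)D+\lambda'^2\En/(4-4c_\eta)$ and take $|\delta|\le\eta$. Then \eqref{odd} gives
\begin{equation}\label{even}
\lambda\int_B\tau\,d\alpha\le D+(1+O(\eta))\frac\lambda2
\Big[\int(1-\theta)\,d\alpha+\int_{\hat G^c}\theta\,d\mu_0+\frac32\int_{\hat G}\theta\tau\,d\mu_0\Big].
\end{equation}
The circular mean of $\theta$ does not increase as one moves away from $\Gamma$, because $\theta$ is bounded and subharmonic on each side. The radial function $\tau$ increases away from $\Gamma$. By \eqref{f}, its mean over $\hat G$ is $\int_0^1(1-s^2)\,ds+O(\delta)=\frac23+O(\delta)$. Chebyshev's integral inequality therefore gives
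\[
\frac32\int_{\hat G}\theta\tau\,d\mu_0\le(1+O(\delta))\int_{\hat G}\theta\,d\mu_0 .
\]
The right side of \eqref{even} is thus at most $D+(1+O(\eta))\lambda T/2$. Since $\lambda\le a\gamma$ with $a<4$, this is at most $D+2\gamma T$ once $\eta$ is small enough. The bracket in \eqref{master} is then nonnegative, which completes the proof of (B).

Several of our ingredients have appeared in other settings. An energy bound for the noise-regularized spectrum alone is \'Sniady's inequality between free entropy and Brown measure~\cite{sniady2}. Volumes of sets of polynomials govern the large deviations of random zeros~\cite{zz}. Obstacle problems were applied to the constrained Ginibre ensemble in~\cite{asz}. Hessenberg coordinates and the characteristic polynomial were recently used to bound the lower tail of the spectral radius for non-Gaussian entries~\cite{han}. The precision $\gamma$ enters our problem through the sum of two convex bodies in \eqref{sum}, which leads to the functional \eqref{F}.

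Two questions remain open. For fixed $\delta$ and $\gamma<\gamma_c$, we have not shown that $\psi_\gamma^-=\psi_\gamma^+$, although \eqref{scaling} identifies both at leading order in $\delta$. An extension of \eqref{lower} to arbitrary regular pairs would settle this. Also, our construction breaks rotation invariance, but we have not proved that a matrix conditioned on the event \eqref{def} must do so.

Returning to the network \eqref{network}, our results give the accuracy that its couplings need for \eqref{psi} to bound the risk of an anomalous index against worst-case errors. For a small excess or deficit of $|\delta|N$ unstable directions, each coupling must be specified to about $\sigma^2\delta^2N/(8\ln2)$ binary digits. This number grows linearly with the size of the network. Under any subexponential tolerance, (B) shows that the rate vanishes on a whole neighborhood of $p^*_R$, so the third order transition at $p^*_R$ disappears. Errors in the incoming weights of a single neuron are enough to produce this effect.

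\end{document}
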